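# The Price of Irreversible Transitions in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In many physical experiments, one input can move in only one direction until the apparatus is reset. Planning methods exist for Bayesian optimization under such transition constraints. We ask how many extra evaluations the constraint forces on the best possible policy. For Matérn priors with smoothness $\nu$, in every dimension, we prove a phase transition at $\nu=2$. For $\nu\ge2$, a single monotone sweep matches unconstrained optimization up to logarithmic factors. For $\nu<2$, every fixed number of sweeps is polynomially worse. With noisy observations, $\Theta(\log\log(1/\varepsilon))$ sweeps are necessary and sufficient to close this gap at regret $\varepsilon$. In one dimension we find the exact exponents for the Matérn-1/2 and Matérn-3/2 kernels and every number of sweeps. One sweep needs $\varepsilon^{-3}$ and $\varepsilon^{-13/6}$ noisy evaluations respectively, against $\varepsilon^{-2}$ without the constraint. These exponents come from the persistence probabilities of Brownian motion and its integral.

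## 1 Introduction

Bayesian optimization (BayesOpt) is widely used to tune expensive experiments, and laboratory equipment often restricts the order of its queries. Folch et al. [1] model such restrictions by a known Markov decision process. They describe three kinds: limited step size, noise that grows with the step, and inputs that must change monotonically. Their main application is a transient flow reactor, whose residence time cannot decrease during a run. A sensor carried by a river has the same constraint.

That work gives a tractable planner and analyzes its convergence for a variance-based utility. It leaves open what the constraints cost when the planner is as good as possible. The first two kinds cost only a constant factor (Section 2.2). Monotonicity can cost much more, because the experimenter must decide how carefully to measure a location before seeing what lies beyond it.

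**Problem Statement.** A function $f$ is drawn from a known Gaussian process prior. We seek its maximum $f^\star$ on $\mathcal X=[0,1]^d$. A query at $x$ immediately returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma\ge0$. Queries lie in $[-a,1]\times[0,1]^{d-1}$ for a fixed $a>0$, so a run can start slightly upstream of $\mathcal X$.

Queries are grouped into at most $T$ episodes, or *sweeps*. Within an episode, the first coordinate $x_1$ never decreases. At the end the policy recommends any point $\hat x\in\mathcal X$. Let $N_T(\varepsilon)$ be the infimum of the expected total number of queries over policies with
$$\mathbb E[f^\star-f(\hat x)]\le\varepsilon .$$
The unconstrained problem is $T=\infty$.

**Contributions.**

- We show that irreversibility has a polynomial price exactly when $\nu<2$, in every dimension, with or without noise.
- We determine the order of the number of resets needed to remove this price.
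- We give a sweeping algorithm that never loses more than a factor $1/\varepsilon$, up to logarithms, in any dimension.
- We obtain matching upper and lower bounds for every $T$ for the two standard rough kernels in one dimension.

The table lists the exponent of $1/\varepsilon$ in $N_T(\varepsilon)$.

| Prior | Unconstrained, noisy | One sweep, noisy | $T$ sweeps, noisy | $T$ sweeps, no noise |
|---|---|---|---|---|
| $\nu=1/2$, $d=1$ | $2$ | $3$ | $2/(1-3^{-T})$ | $1/T$ |
| $\nu=3/2$, $d=1$ | $2$ | $13/6$ | $2/(1-13^{-T})$ | $1/(6T)$ |
| $\nu<2$, any $d$ | $2$ | in $(2,3]$ | in $(2,\,2/(1-3^{-T})]$ | in $(0,1/T]$ |
| $\nu\ge2$, any $d$ | $\nu/(\nu-1)$ | $\nu/(\nu-1)$ | $\nu/(\nu-1)$ | $0$ |

## 2 Background

**Gaussian Processes.** The Matérn prior with smoothness $\nu>0$ is the centered stationary Gaussian process on $\mathbb R^d$ with spectral density proportional to $(\lambda^2+|\xi|^2)^{-\nu-d/2}$, where $\lambda>0$ [2]. We use its continuous version. Its reproducing kernel Hilbert space $\mathcal H$ is the Sobolev space of order $\nu+d/2$.

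### 2.1 Measuring the Cost of Identification

Write $L=\log(1/\varepsilon)$, with $\varepsilon$ sufficiently small. We write $A\lesssim B$ if $A\le L^CB$, and $A\approx B$ if this holds in both directions. Constants may depend on the kernel, $d$, $\sigma$ and $a$, but never on $T$. Policies may be randomized, and they make at least one query.

Our lower bounds cover a fixed horizon as a special case. For the upper bounds, stopping after $1/\delta$ times the expected number of queries changes the outcome with probability at most $\delta$.

### 2.2 Transition Constraints

Suppose that steps also have length at most $\Delta$, and that a step from $x$ to $x'$ has noise variance $\sigma^2(1+w|x-x'|)$, as in [1]. Any move can be replaced by $O(1+1/\Delta)$ steps along a segment, followed by one query in place. This preserves monotonicity and costs a constant factor. All our results therefore hold under the three constraints together.

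Our lower bounds also apply to every known Markov decision process, deterministic or stochastic, whose transitions never decrease $x_1$. Indeed, a monotone policy can simulate such dynamics.

### 2.3 Persistence Probabilities

For a standard Brownian motion $W$ and all $u>0$,
$$\mathbb P\Big(\sup_{s\le u}W_s\le1\Big)\le Cu^{-1/2},\qquad \mathbb P\Big(\sup_{s\le u}\int_0^sW_v\,dv\le1\Big)\le Cu^{-1/4}.\tag{1}$$
The first bound follows from the reflection principle. For the second, see Sinai [3] and the exact asymptotics of Isozaki and Watanabe [4].

### 2.4 Additional Related Works

**Planning experiments.** Mutný et al. [5] and Folch et al. [1] optimize design criteria over visitation distributions. Rohwedder and Zenklusen [6] give approximation algorithms for submodular objectives in Markov decision processes. These works compare a planner with the best constrained plan. We compare the best constrained policy with the best unconstrained one.

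**Unconstrained rates.** Brownian motion can be optimized with about $\varepsilon^{-2}$ noisy queries [7], or polylogarithmically many exact ones [8]. The exponent $\nu/(\nu-1)$ is familiar from smooth stochastic optimization [9]. We prove the unconstrained baselines in the form we need, but our contribution is the constrained rates. Worst-case theory over a ball of $\mathcal H$ cannot detect the constraint. There, designs that ignore the observations are nearly optimal [10], and they can be sorted into one sweep.

**Monotone and streaming bandits.** Chen [11] studies monotone arm sequences under worst-case cumulative regret, where the difficulty is overshooting the optimum. Overshooting is harmless for us, since a past location can be recommended. Streaming best-arm identification [12] trades passes against samples for unstructured arms. Our schedule of episodes follows the schedules used in batched bandits [13, 14].

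**Techniques.** Branch and bound for Gaussian processes appears in [8, 15]. Molchan [16] related persistence to the law of the maximum. The removal of drifts from persistence problems by Cameron–Martin shifts is used in [17].

## 3 BayesOpt with an Irreversible Input

### 3.1 Smooth Priors

**Theorem 3.1.** *Let $\nu\ge2$ and $d\ge1$. If $\sigma>0$, then*
$$N_1(\varepsilon)\approx N_\infty(\varepsilon)\approx\varepsilon^{-\nu/(\nu-1)}.$$
*If $\sigma=0$, then $N_1(\varepsilon)$ is polylogarithmic in $1/\varepsilon$.*

Remark D.2 treats the squared exponential kernel.

### 3.2 Rough Priors

Set $\omega=2$ if $\sigma>0$ and $\omega=0$ if $\sigma=0$. For $q>0$, define
$$\alpha_T(q)=\begin{cases}\dfrac{2}{1-\big(q/(q+2)\big)^T},&\sigma>0,\\[2mm] q/T,&\sigma=0,\end{cases}\qquad\alpha_\infty(q)=\omega .$$
Equivalently, $\tau_t=1/\alpha_t(q)$ solves
$$\omega\tau_t+q(\tau_t-\tau_{t-1})=1,\qquad\tau_0=0.\tag{2}$$

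**Theorem 3.2.** *Let $0<\nu<2$ and $d\ge1$. There is $q_0>0$, depending only on the prior, such that for all $T\in\{1,2,\dots,\infty\}$,*
$$\varepsilon^{-\alpha_T(q_0)}\lesssim N_T(\varepsilon)\lesssim\varepsilon^{-\alpha_T(1)}.$$

**Theorem 3.3.** *Let $d=1$. For all $T\in\{1,2,\dots,\infty\}$,*
$$N_T(\varepsilon)\approx\varepsilon^{-\alpha_T(1)}\ \text{ if }\nu=\tfrac12,\qquad N_T(\varepsilon)\approx\varepsilon^{-\alpha_T(1/6)}\ \text{ if }\nu=\tfrac32 .$$

Without noise, the constraint thus turns a polylogarithmic query complexity into a polynomial one. Since the bounds are uniform in $T$, they also give the number of resets required.

**Corollary 3.4.** *Let $\nu<2$. If $\sigma>0$, then $N_T(\varepsilon)\lesssim N_\infty(\varepsilon)$ holds for some $T=O(\log L)$ and fails whenever $T=o(\log L)$. If $\sigma=0$, the same is true with $L/\log L$ in place of $\log L$.*

Folch et al. [1] also consider *episodic feedback*, where observations arrive only after the episode ends. The dimension-free exponent $\omega+1$ for one sweep depends on instant feedback.

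**Proposition 3.5.** *Let $\nu<2$. With one episode and episodic feedback, the optimal expected number of queries is $\approx\varepsilon^{-\omega-d/\nu}$.*

### 3.3 Where the Exponents Come From

This subsection is informal. The proofs are in the appendices.

Suppose earlier sweeps have resolved $f$ near its maximum down to distance $R$. A new sweep reaches a promising cell of width $r\ll R$. The cell contains the maximum only if the unresolved part of $f$ stays low over the next distance $R$. This is a persistence event, with probability about $(r/R)^\beta$.

The sweep must therefore measure about $(R/r)^\beta$ cells, each at cost $r^{-\omega\nu}$. Equalizing this cost across episodes gives (2) with $q=\beta/\nu$. The two exponents in (1) give $q=1$ and $q=1/6$. For $\nu\ge2$, the approach of a critical point is visible from upstream, and few cells look critical.

## 4 Solving the Planning Problem

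The algorithm measures each region from a short distance upstream. It can then decide whether to refine that region before entering it.

A *cell* is a closed dyadic cube in $\mathcal X$. Cells with the same range of $x_1$ form a *slab*. Fix a dyadic $\rho_0\le\min(a/2,1/2)$ and put $m=\lfloor\nu\rfloor+1$.

To *probe* a cell $Q$ of side $\rho\le\rho_0$, take the regular grid of $(m+1)^d$ nodes on the upstream copy $Q-2\rho e_1$. Query each node $\max(1,\lceil\sigma^2\rho^{-2\nu}\rceil)$ times. Interpolate the averages by a polynomial $P_Q$ of degree at most $m$ in each variable. Put $w_\rho=L^3\rho^\nu$.

> **Algorithm 1: Sweeping branch and bound**
>
> **Input:** thresholds $1=r_0\ge r_1\ge\dots\ge r_T$, and whether to use test (G).
>
> Mark all cells of side $\rho_0$. Set $\underline f=-\infty$.
>
> **For** $t=1,\dots,T$, probe the marked cells with side in $[r_t,r_{t-1})$. Visit their nodes in increasing order of $x_1$, with larger cells first at ties. As soon as the marked cells $Q$ of a slab of width $\rho$ have been probed:
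>
> 1. Replace $\underline f$ by the maximum of $\underline f$ and their values $\max_QP_Q-w_\rho$.
> 2. Declare $Q$ a *survivor* if it passes the tests in use:
>    - (V) $\max_QP_Q+w_\rho\ge\underline f$;
>    - (G) some $x\in Q$ has $|\partial_iP_Q(x)|\le w_\rho/\rho$ for all *free* coordinates $i$, meaning those whose range on $Q$ contains neither $0$ nor $1$.
> 3. Mark the $2^d$ children of each survivor.
>
> **Return** the point at which the current value of $\underline f$ was attained.

The order is feasible. The nodes for the slab $[j\rho,(j+1)\rho]$ have $x_1\le(j-1)\rho$, while the nodes for its children have $x_1\ge(j-1)\rho$.

We use (G) when $\nu\ge2$, and for the case $\nu=3/2$ of Theorem 3.3. For $\nu\ge2$ we also use a sharper recommendation, described in Appendix C.3.

## 5 Conclusion

For the Matérn-5/2 prior and smoother ones, a reactor with instant feedback needs only one run to attain the unconstrained rate, up to logarithms. For rougher priors no planner can do this, but doubly logarithmically many runs suffice under noise.

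We have not optimized logarithmic factors, and our upper bounds use the upstream margin $a>0$. For $\nu<2$, the exact exponent remains open outside the two cases of Theorem 3.3.

## Appendix A. Gaussian Tools

Distances in the search space use the maximum norm $\|\cdot\|$. A *scale* is a number $2^{-j}\in[\varepsilon^{1+2/\nu},1]$, so there are $O(L)$ scales. A probability is *negligible* if it is at most $e^{-cL^2}$. Negligible probabilities can be summed over polynomially many events in $1/\varepsilon$.

**(P1) Bumps.** For $\psi\in C_c^\infty$ and $0<\rho\le1$, scaling the Fourier transform gives
$$\|\rho^\nu\psi((\cdot-x)/\rho)\|_{\mathcal H}\le C_\psi .$$
Suppose some linear functionals all vanish on $h\in\mathcal H$. Given their values on $f$, any linear functional $\ell(f)$ has variance at least $\ell(h)^2/\|h\|_{\mathcal H}^2$.

**(P2) Shifts.** If $\|h\|_{\mathcal H}\le1/L$, each of $\mathbb P(f\in A)$ and $\mathbb P(f+h\in A)$ is at most five times the other, plus $e^{-L^2/2}$. This holds because the Cameron–Martin log-density is Gaussian with variance at most $L^{-2}$ and mean of size at most $L^{-2}/2$. The same statement holds for Wiener measure.

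**(P3) Regularity.** Write $f=f_\rho+g_\rho$, where the independent parts carry the frequencies $|\xi|\le1/\rho$ and $|\xi|>1/\rho$. Outside a negligible event, on $[-a-2,3]^d$ and for all scales,
$$|\partial^\gamma f_\rho|\le L^2\max(1,\rho^{\nu-|\gamma|})\quad(|\gamma|\le m+1),\qquad|\partial^\gamma g_\rho|\le L\rho^{\nu-|\gamma|}\quad(|\gamma|<\nu).$$
Indeed, integrating the spectral density shows that each standard deviation is $O(1/L)$ times the stated bound. Each canonical metric is at most $\varepsilon^{-C}\|x-y\|^c$. Dudley's bound and the Borell–TIS inequality [18] give the claim.

On this event $|f|\le2L^2$. For $\|v\|\le2\rho$ and $\bar\nu=\min(\nu,2)$,
$$|f(x+v)+f(x-v)-2f(x)|\le L^3\rho^{\bar\nu}.\tag{3}$$
If $\nu>1$, then also $\|\nabla f\|\le2L^2$ and
$$\|\nabla f(x+v)-\nabla f(x)\|\le L^3\rho^{\bar\nu-1}.\tag{4}$$

**(P4) Local components.** Let $\nu<2$, let $R$ be a scale, and let $B$ be an open box with sides at most $2R$. Put $f^B=\mathbb E[f\mid f|_{B^c}]$ and $b=f-f^B$. Then $b$ vanishes outside $B$ and is independent of $f^B$.

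Outside a negligible event, $\sup|b|\le LR^\nu$. To see this, predict $f(x)$ by the average of $f(x\pm2Re_1)$, which gives $\operatorname{Var}b(x)\le CR^{2\nu}$. The increments of $b$ have variance at most those of $f$, so the argument for (P3) applies.

## Appendix B. Predicting a Maximum from One Side

### B.1 Counting records

For a cell $Q$, let $s_Q$ be its largest first coordinate. Put $M(s)=\max\{f(x):x\in\mathcal X,\ x_1\le s\}$.

**Lemma B.1.** *Fix $K\ge0$. Let $\rho$ be a scale and $u=L^K\rho^\nu\le U$. The expected number of cells $Q$ of side $\rho$ with*
$$\max_Qf\ge M(s_Q)-u\quad\text{and}\quad\max_Qf\ge f^\star-U\tag{5}$$
*is $\lesssim U/u$.*

*Proof.* Put $\rho'=L^{(K+2)/\nu}\rho$. If $\rho'>1$, there are only $\lesssim1$ cells. Otherwise let $\hat Q$ be the cube of side $2\rho'$ concentric with $Q$. By (P1), there is a function $h_Q$ supported in $\hat Q$, with $0\le h_Q\le2u$, $h_Q=2u$ on $Q$, and $\|h_Q\|_{\mathcal H}\le1/L$.

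Let $A_Q$ be the set of continuous functions $F$ such that $\max_QF\ge\max_{\mathcal X}F-U$ and
$$\max_QF\ge F(x)+u\quad\text{for all }x\in\mathcal X\setminus\hat Q\text{ with }x_1\le s_Q .$$
Condition (5) implies $f+h_Q\in A_Q$. By (P2), it suffices to show that any $F$ lies in $\lesssim U/u$ of the sets $A_Q$.

Group those cells by the value of $\lfloor(\max_{\mathcal X}F-\max_QF)/u\rfloor$. There are at most $U/u+1$ groups. In one group, choose $Q$ with the largest $s_Q$. Every other member $Q'$ has $\max_{Q'}F>\max_QF-u$, so it must meet $\hat Q$. Each group therefore has $\lesssim1$ members. ∎

Taking $U=u$ shows that, for scales $r\le R$,
$$\sum_{z\in r\mathbb Z^d\cap\mathcal X}\mathbb P\big(f(z)\ge f^\star-L^KR^\nu\big)\lesssim(R/r)^d.\tag{6}$$
The same proof works with a fixed dyadic subcube in place of $\mathcal X$.

### B.2 Every rough prior is unpredictable

For scales $r\le R\le1/16$ and $z\in G_r:=r\mathbb Z^d\cap[1/8,7/8]^d$, define
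$$E_z=\{f(z)\ge f^\star-L^4r^\nu\},\qquad B_z=\{x:\ \|x-z\|<R,\ x_1>z_1\}.$$
Call the prior *$\beta$-unpredictable* if there is an event $\mathcal R$ with the following properties. It is determined by $f$, it implies (P3), its probability tends to one as $\varepsilon\to0$, and for all such $r,R,z$,
$$\mathbb P(E_z\cap\mathcal R\mid f^{B_z})\lesssim(r/R)^\beta\quad\text{almost surely}.\tag{7}$$

**Lemma B.2.** *If $\nu<2$, the prior is $\beta$-unpredictable for some $\beta>0$.*

*Proof.* Let $\rho_1<\dots<\rho_J$ be the scales in $[L^{4/\nu}r,\ L^{-2/(2-\nu)}R]$, so that $2^J\approx R/r$. Put
$$D_j(f)=\rho_j^{-\nu}\big(f(z+\rho_je_1)+f(z-\rho_je_1)-2f(z)\big).$$
On $E_z$, every $D_j(f)\le2$. For a constant $\Theta$ chosen below, call $z$ *steep* if $D_j(f)<-\Theta$ for more than $J/4$ indices.

*Step 1: nearly optimal points are not steep.* Let $\kappa(s)=s^{-\nu}\min(1,s)^2$. Since $0<\nu<2$, both $\sum_j\kappa(\rho_j|\xi|)$ and $\int_0^\infty\kappa(s)\,ds/s$ are bounded by constants. By Cauchy–Schwarz,
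$$\operatorname{Var}\sum_ju_jD_j(g_R)\le C\int\Big(\sum_j|u_j|\kappa(\rho_j|\xi|)\Big)^2\frac{d\xi}{|\xi|^d}\le C'\sum_ju_j^2 .$$
Let $S_z$ be the event that $D_j(g_R)<1-\Theta$ for more than $J/4$ indices. Apply the variance bound to the sum over each such set of indices. For $\Theta$ large enough,
$$\mathbb P(S_z)\le2^Je^{-c(\Theta-1)^2J}\le2^{-(d+1)J}.$$

Under (P3), $|D_j(f_R)|\le L^2(\rho_j/R)^{2-\nu}\le1$, so steepness implies $S_z$. Also under (P3), $E_z$ implies
$$E_z'=\{f_R(z)\ge\max_{\mathcal X}f_R-2L^4R^\nu\},$$
which in turn implies $f(z)\ge f^\star-L^5R^\nu$.

The events $E_z'$ and $S_z$ are independent. By (6), the probability that some steep $z\in G_r$ satisfies $E_z$ is $\lesssim(R/r)^d2^{-(d+1)J}\lesssim2^{-J}$. This is at most $L^{-3}$ when $2^J\ge L^K$, for a suitable constant $K$.

Let $\mathcal R$ be the event that (P3) holds and that no such $z$ exists for any pair $(r,R)$ with $2^J\ge L^K$. There are $O(L^2)$ pairs, so $\mathbb P(\mathcal R)\to1$. For the other pairs, $R/r\lesssim1$ and (7) is trivial.

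*Step 2: each scale can rule out $z$.* Take a bump of radius $\rho_j/4$ at $z+\rho_je_1$. It is supported in $B_z$ and does not affect $D_1,\dots,D_{j-1}$. By (P1), given $f^{B_z}$ and these variables, $D_j$ is Gaussian with variance at least some constant $c^2>0$.

Let $\theta=\mathbb P(\mathcal N(0,c^2)>2+\Theta)\in(0,1/2)$, and define
$$\phi(u)=\begin{cases}0,&u>2,\\1,&-\Theta\le u\le2,\\1-\theta,&u<-\Theta.\end{cases}$$
If the conditional mean of $D_j$ is at least $-\Theta$, then $D_j>2$ with conditional probability at least $\theta$. Otherwise $D_j<-\Theta$ with conditional probability at least $1/2$. In both cases the conditional mean of $\phi(D_j)$ is at most $1-\theta/2$.

On $E_z\cap\mathcal R$ we have $\prod_j\phi(D_j)\ge(1-\theta)^{J/4}$. Markov's inequality gives
$$\mathbb P(E_z\cap\mathcal R\mid f^{B_z})\le\left(\frac{1-\theta/2}{(1-\theta)^{1/4}}\right)^J=:2^{-\beta J}.$$
Here $\beta>0$, because $(1-\theta/2)^4\le e^{-2\theta}<1-\theta$. ∎

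### B.3 The two Markov cases

**Lemma B.3.** *Let $d=1$ and $(\nu,\beta)=(1/2,1/2)$ or $(3/2,1/4)$. There is an event $\mathcal R$, implying (P3) and with negligible complement, for which the following holds. Take scales $r\le R$, a point $z\in r\mathbb Z\cap[0,1]$, and $B=(z,z+R)$. Let $F$ be the event that*
$$f(z+s)\le f(z)+L^5r^\nu\quad\text{for }0\le s\le R,$$
*and, if $\nu=3/2$, that also $|f'(z)|\le L^5r^{1/2}$. Then almost surely*
$$\mathbb P(F\cap\mathcal R\mid f^B)\lesssim(r/R)^\beta .$$
*The same holds with the direction reversed. In particular, the prior is $\beta$-unpredictable.*

*Proof.* Put $k=\nu+1/2\in\{1,2\}$. The process is the stationary solution of $(\partial+\lambda)^kf=c_0\dot W$, for white noise $\dot W$ and a constant $c_0>0$ [2, Appendix B]. Measure time from $z$, with $W_0=0$.

Let $\varphi_1,\dots,\varphi_k$ be an orthonormal basis of $\operatorname{span}\{s^je^{\lambda s}:0\le j<k\}$ in $L^2[0,R]$. These functions are bounded by $CR^{-1/2}$. The solution outside $B$ depends on the noise inside $B$ only through $\zeta_i=\int_0^R\varphi_i\,dW$. Let $\mathcal R$ require (P3) and $|\zeta_i|\le L$, for all $z,R$ and both directions.

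Take fresh independent standard Gaussians $\tilde\zeta_i$, and put
$$\tilde W_s=W_s+\sum_i(\tilde\zeta_i-\zeta_i)\int_0^s\varphi_i .$$
This is a Brownian motion on $[0,R]$, independent of $f^B$. Let $Z=\tilde W$ if $k=1$, and let $Z$ be the integral of $\tilde W$ if $k=2$.

Suppose that $F\cap\mathcal R$ holds and that all $|\tilde\zeta_i|\le L$. The latter fails with negligible probability, independently of $f$. Integrating the differential equation $k$ times gives
$$c_0Z_s\le L^5r^\nu+(k-1)L^5r^{1/2}s+L^4R^{-1/2}s^k\qquad(0\le s\le R).\tag{8}$$
Event (8) is independent of $f^B$, so it suffices to bound its probability.

Put $\rho=R/L^{12}$ and $r'=L^{14}r$. Define $h$ by zero initial conditions and
$$h^{(k)}=k!\,L^4R^{-1/2}+(k-1)\frac{L^5r^{1/2}}{r'}\mathbf 1_{[0,r']}.$$
Then $\|h^{(k)}\|_{L^2[0,\rho]}\le3L^{-2}$, and
$$h(s)\ge L^4R^{-1/2}s^k+(k-1)L^5r^{1/2}(s-r').$$
Thus (8) implies $c_0Z-h\le L^{20}r^\nu$ on $[0,\rho]$. Remove $h$ using (P2). Since $Z$ is self-similar with index $\nu$, (1) bounds the resulting probability by $\lesssim(r/\rho)^\beta\lesssim(r/R)^\beta$.

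The reversed statement follows from reflection invariance of the prior. Finally, $E_z\cap\mathcal R\subseteq F$. For the derivative condition, combine $f(z\pm r)\le f(z)+L^4r^{3/2}$ with (4). ∎

## Appendix C. Upper Bounds

### C.1 What survives

Outside a negligible event, (P3) holds and every node average at scale $\rho$ has error at most $L\rho^\nu$.

On the convex hull of $Q$ and $Q-2\rho e_1$, the Taylor polynomial of $f_\rho$ of degree $m-1$ approximates $f$ within $CL^2\rho^\nu$. If $\nu>1$, its gradient approximates $\nabla f$ within $CL^2\rho^{\nu-1}$. Interpolation reproduces this polynomial and, after rescaling, is a fixed linear map. Hence on $Q$,
$$|P_Q-f|\le w_\rho,\qquad\|\nabla P_Q-\nabla f\|\le w_\rho/\rho\quad(\text{the latter if }\nu>1).\tag{9}$$

We work on this event. Its complement contributes $o(\varepsilon)$ to the expected regret and the expected cost, because $\sup_{\mathcal X}|f|$ is square integrable and the cost is always polynomial in $1/\varepsilon$.

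By (9), $\underline f\le f^\star$, and cells containing a maximizer pass both tests. So a cell containing a maximizer is probed and survives at every level.

**Lemma C.1.** *Suppose test (G) is off or $d=1$. Let $Q$, of side $\rho$, survive in episode $t$. Let $R$ be the least scale with $R\ge r_{t-1}$. Then (5) holds with $u=L^4\rho^\nu$ and $U=L^4R^\nu$.*

*Proof.* Survival gives $\max_Qf\ge\underline f-2w_\rho$.

If $R\le\rho_0$, level $R$ was completed in an earlier episode, so $\underline f\ge f^\star-2w_R$. Otherwise $U$ exceeds the oscillation of $f$. This proves the second inequality in (5).

Let $y$ attain $M(s_Q)$. Choose a cell $Q'\ni y$ of side $\rho$ with $s_{Q'}\le s_Q$. When $Q$ is tested, either $Q'$ has been probed or one of its ancestors has been rejected.

- If $Q'$ was probed, then $\underline f\ge f(y)-2w_\rho$.
- If an ancestor failed (V), then $\underline f>f(y)$.
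- If an ancestor failed (G), then $d=1$, $y\ne0$ and $f'(y)\ne0$. This forces $y=s_Q\in Q$.

Each case gives the first inequality in (5). ∎

### C.2 Theorems 3.2 and 3.3

Let $S_\rho$ be the expected number of survivors of side $\rho$, and let $R$ be as in Lemma C.1. We claim that
$$S_\rho\lesssim(R/\rho)^{\nu q},\tag{10}$$
with $q=1$ when (G) is off, and with $q=1/6$ when $d=1$, $\nu=3/2$ and (G) is on. The first case follows from Lemmas B.1 and C.1.

For the second case, ignore the two boundary cells and let $Q=[z-\rho,z]$ survive. By (G), (9) and (4), $|f'|\le3L^3\rho^{1/2}$ on $Q$. Let $R'$ be the largest scale at most $\min(R,z)$. Put $B_1=(z-R,z+R)$ and $B_2=(z-R',z)$. By Lemma C.1 and (P4), outside a negligible event, survival implies
$$\begin{aligned}
A_1&=\{f^{B_1}(z)\ge\max_{\mathcal X}f^{B_1}-L^5R^{3/2}\},\\
A_2&=\{|f'(z)|\le L^5\rho^{1/2}\},\\
A_3&=\{f(z-s)\le f(z)+L^5\rho^{3/2}\text{ for }0\le s\le R'\}.
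\end{aligned}$$

By (P1), $\operatorname{Var}(f'(z)\mid f^{B_1})\ge cR$. Hence $\mathbb P(A_2\mid f^{B_1})\lesssim(\rho/R)^{1/2}$. Both $A_1$ and $A_2$ are determined by $f^{B_2}$, so the reversed form of Lemma B.3 applies to $A_2\cap A_3$. Up to a negligible term,
$$\mathbb P(Q\text{ survives})\lesssim\mathbb P(A_1)\,(\rho/R)^{1/2}(\rho/R')^{1/4}.$$

By (P4) and (6), $\sum_z\mathbb P(A_1)\lesssim R/\rho$. Points $z\ge R$ therefore contribute $\lesssim(R/\rho)^{1/4}$. Points $z<R$ contribute
$$\lesssim(\rho/R)^{1/2}\sum_{j\le R/\rho}j^{-1/4}\lesssim(R/\rho)^{1/4}.$$
This proves (10).

Now set $N=(L^4/\varepsilon)^{\alpha_T(q)}$ and $r_t=N^{-\tau_t/\nu}$. Then $r_T^\nu=\varepsilon/L^4$, and the regret is at most $2w_{2r_T}\le\varepsilon/2$.

The expected cost is at most $C+C\sum_\rho S_\rho\rho^{-\omega\nu}$. By (10) and (2), a term belonging to episode $t$ is
$$\lesssim(r_{t-1}/r_t)^{\nu q}\,r_t^{-\omega\nu}=N .$$
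There are $O(L)$ terms, and $\alpha_T(q)\le3$. The cost is thus $\lesssim\varepsilon^{-\alpha_T(q)}$, uniformly in $T$. For $T=\infty$, use $\lceil L\rceil$ episodes, since
$$\varepsilon^{-\alpha_T(q)}\le C_q\,\varepsilon^{-\omega}\qquad(T\ge L).\tag{11}$$
This completes the upper bounds. ∎

### C.3 Theorem 3.1

Use one episode and test (G). Let $r=r_1$ be the largest scale with $r^{2\nu-2}\le\varepsilon/L^7$.

*Cost.* Suppose a survivor of side $\rho$ has $k$ free coordinates. By (9) and (4), those $k$ partial derivatives have size $\lesssim\rho$ at its center. The gradient is a nondegenerate Gaussian vector, so this has probability $\lesssim\rho^k$. There are $O(\rho^{-k})$ cells with $k$ free coordinates. Hence $S_\rho\lesssim1$, and the expected cost is $\lesssim r^{-\omega\nu}$, as required.

*Recommendation.* For each survivor of side $r$, also measure the regular grid on the cell itself, with the same number of repetitions. Adjacent cells share the averages at common nodes. These nodes lie downstream of the test, so this is feasible and costs a constant factor. Recommend a maximizer $\hat x$ of the resulting interpolant $\hat f$ over these survivors.

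For the analysis, assign exact values of $f$ to all unmeasured nodes. Then $\hat f$ extends to a continuous piecewise polynomial on $\mathcal X$. As in (9), $\hat f-f$ is Lipschitz with constant $\eta=L^3r^{\nu-1}$. For a maximizer $x^\star$ we have $\hat f(\hat x)\ge\hat f(x^\star)$, so
$$f^\star-f(\hat x)\le\eta\|\hat x-x^\star\|.$$

Define the convex functions $\Phi_i(u)=\max_{\mathcal X}(f(x)+ux_i)$. For a coordinate $i$ attaining $\|\hat x-x^\star\|$, evaluation at $\hat x$ and $x^\star$ gives
$$\Phi_i(2\eta)+\Phi_i(-2\eta)\ge f(\hat x)+f^\star+2\eta\|\hat x-x^\star\|\ge2f^\star+\eta\|\hat x-x^\star\|.$$
Second differences of convex functions are nonnegative, so
$$f^\star-f(\hat x)\le\sum_{i=1}^d\big(\Phi_i(2\eta)+\Phi_i(-2\eta)-2\Phi_i(0)\big).$$

Choose $h_i\in\mathcal H$ equal to $x_i$ on $\mathcal X$. The Cameron–Martin formula gives
$$\mathbb E\Phi_i(u)=\mathbb E\big[f^\star\exp(uZ_i-u^2\|h_i\|_{\mathcal H}^2/2)\big]$$
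for a Gaussian variable $Z_i$. This is a smooth function of $u$. The expected regret is therefore $O(\eta^2)+o(\varepsilon)\le\varepsilon$. ∎

## Appendix D. Lower Bounds

Consider a policy with expected regret at most $\varepsilon$ and expected cost $N\ge1$. Put
$$\mathcal O=\{x\in\mathcal X:f(x)\ge f^\star-L\varepsilon\},$$
so that $\mathbb P(\hat x\notin\mathcal O)\le1/L$.

Let $\mathcal I$ be the event that $f\le f^\star-1$ on $\mathcal X\setminus[1/4,3/4]^d$. A Cameron–Martin shift by a tall central bump shows that $p_0=\mathbb P(\mathcal I)>0$. On $\mathcal I$ we have $\mathcal O\subseteq[1/4,3/4]^d$.

### D.1 One sweep rarely measures near the maximum

Let $m_t(r)$ count the queries of episode $t$ within distance $r$ of $\mathcal O$. Put $n_R=\sigma^2R^{-2\nu}/L^4$.

**Lemma D.1.** *Let $\nu<2$ and let the prior be $\beta$-unpredictable, with event $\mathcal R$. Suppose episode $t$ has at most $n$ queries. Let $r,R$ be scales with $r^\nu\ge L\varepsilon$ and $R\le1/16$. Let $\mathcal A$ be the event that earlier episodes placed at most $n_R$ queries within distance $4R$ of $\mathcal O$. Then*
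$$\mathbb E\big[m_t(r)\mathbf 1_{\mathcal A\cap\mathcal I\cap\mathcal R}\big]\lesssim n\,(r/R)^\beta .$$

*Proof.* We may assume $r\le R$. Round every coordinate of a query upward to a multiple of $r$. For $z\in G_r$, let $X_z$ count the queries of episode $t$ that round to $z$. Set $X_z=0$ instead if earlier episodes placed more than $n_R$ queries in $B_z$. Then $\sum_zX_z\le n$.

Work on $\mathcal A\cap\mathcal I\cap\mathcal R$. A query within distance $r$ of $o\in\mathcal O$ rounds to some $z\in G_r$ with $\|z-o\|\le2r$. The box $B_z$ lies within distance $4R$ of $o$. Moreover, (3) gives
$$f(z)\ge2f(o)-f(2o-z)-L^3r^\nu\ge f^\star-L^4r^\nu .$$
Therefore
$$m_t(r)\mathbf 1_{\mathcal A\cap\mathcal I\cap\mathcal R}\le\sum_zX_z\mathbf 1_{E_z\cap\mathcal R}.\tag{12}$$

Fix $z$ and write $B=B_z$. Stop the experiment at the first of the following times:

- just before an earlier episode would exceed $n_R$ queries in $B$ in total;
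- just before episode $t$ queries a point with $x_1>z_1$;
- the end of episode $t$.

By monotonicity, no later query of episode $t$ can round to $z$ after the second of these times. So the stopped experiment determines $X_z$. It contains at most $n_R$ observations in $B$.

Let $\mathbb E'$ refer to the experiment in which $f$ is drawn as before, but the policy receives noisy values of $f^B$. If $\sigma=0$, the two stopped experiments coincide.

If $\sigma>0$, fix $f$ satisfying (P4), and put $b=f-f^B$. Along the stopped experiment, $\sum_ib(x_i)^2/\sigma^2\le L^{-2}$. Under either law, the log-likelihood ratio is a martingale with conditionally Gaussian increments of total variance at most $L^{-2}$, plus a term of size at most $L^{-2}/2$. Thus the ratio lies in $[1/5,5]$ outside a negligible event.

Under $\mathbb E'$, the variable $X_z$ is independent of $f$ given $f^B$. Change measure, apply (7), and change measure back. Up to $n$ times a negligible probability,
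$$\mathbb E[X_z\mathbf 1_{E_z\cap\mathcal R}]\le5\,\mathbb E'\big[X_z\,\mathbb P(E_z\cap\mathcal R\mid f^B)\big]\lesssim(r/R)^\beta\,\mathbb E'X_z\lesssim(r/R)^\beta\,\mathbb EX_z .$$
Summing over $z$ in (12) proves the lemma. ∎

### D.2 Theorems 3.2 and 3.3

We show that $\beta$-unpredictability implies $N\gtrsim\varepsilon^{-\alpha_T(q)}$ with $q=\beta/\nu$. Lemmas B.2 and B.3 then give both theorems.

Stop the policy before it exceeds $LN$ queries. This changes its outcome with probability at most $1/L$.

First let $T\le L$. Put $\bar N=L^KN$, for a large constant $K$. Let $R_t$ be the largest power of two at most $\bar N^{-\tau_t/\nu}/16$. The $R_t$ are nonincreasing, and (2) gives
$$R_t^{\omega\nu}(R_t/R_{t-1})^\beta\le2^\beta/\bar N.\tag{13}$$
Since $\alpha_T(q)\le\omega+q$, it suffices to prove $R_T^\nu\lesssim\varepsilon$. We may therefore assume $R_T^\nu\ge L\varepsilon$.

Define
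$$\mathcal A_t=\{m_s(4R_s)\le n_{R_s}/L\ \text{ for all }1\le s\le t\}.$$
On $\mathcal A_t$, the first $t$ episodes place at most $n_{R_t}$ queries within distance $4R_t$ of $\mathcal O$.

Apply Lemma D.1 with $r=4R_t$ and $R=R_{t-1}$, and then Markov's inequality. When $\sigma=0$, use that $m_t(4R_t)>0$ means $m_t(4R_t)\ge1$. By (13), for $K$ large enough and independent of $T$,
$$\mathbb P\big(\mathcal I\cap\mathcal R\cap(\mathcal A_{t-1}\setminus\mathcal A_t)\big)\le L^CN\,R_t^{\omega\nu}(R_t/R_{t-1})^\beta\le L^{-2}.$$
Summing over $t\le T\le L$ gives
$$\mathbb P\big(\{\hat x\in\mathcal O\}\cap\mathcal I\cap\mathcal R\cap\mathcal A_T\big)\ge p_0-o(1).\tag{14}$$

Now regard $\hat x$ as the only query of an extra episode. Let $r$ be the least scale with $r^\nu\ge L\varepsilon$. Lemma D.1, with $n=1$, bounds the left side of (14) by $\lesssim(r/R_T)^\beta$. Hence $R_T^\nu\lesssim\varepsilon$.

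For $T>L$, including $T=\infty$, (11) reduces the claim to $N\gtrsim\varepsilon^{-\omega}$. This is trivial if $\sigma=0$. If $\sigma>0$, take the largest dyadic $R\le1/16$ with $n_R\ge LN$, and assume again that $R^\nu\ge L\varepsilon$. For the extra episode, the event $\mathcal A$ of Lemma D.1 always holds. The preceding paragraph gives $R^\nu\lesssim\varepsilon$, that is, $N\gtrsim\varepsilon^{-2}$. ∎

### D.3 Proposition 3.5

For the upper bound, probe all cells of a scale $r$ with $r^\nu$ of order $\varepsilon/L^4$, in sorted order, and use (9).

For the lower bound, let $r\le1/16$ and put
$$p=\mathbb P\Big(f(0)\ge\max_{[-1/8,1/8]^d}f-L^4r^\nu\Big).$$
By stationarity, $\mathbb P(E_z)\le p$ for every $z\in G_r$. Each grid point of $[0,1/8]^d$ is within $L^4r^\nu$ of the maximum over that cube with probability at least $p$. Applying (6) to this cube gives $p\lesssim r^d$.

The queries are independent of $f$, so (12) gives $\mathbb E[m_1(r)\mathbf 1_{\mathcal I\cap\mathcal R}]\lesssim Nr^d$. Use this estimate for the first episode in Appendix D.2, with $\tau_1=1/(\omega+d/\nu)$. The step for the recommendation is unchanged. It gives $N\gtrsim\varepsilon^{-\omega-d/\nu}$. ∎

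### D.4 Theorem 3.1

Let $\nu\ge2$ and $\sigma>0$, and allow any unconstrained policy. By Markov's inequality, with positive probability the data have all three of the following properties:

- there are at most $2N/p_0$ queries;
- $\hat x\in[1/4,3/4]^d$;
- with posterior probability at least $1-L^{-1/2}$, both (P3) and $\hat x\in\mathcal O$ hold.

Fix such data. Put $r=N^{-1/(2\nu)}$ and $h=r^\nu\psi((\cdot-\hat x)/r)$, where $\psi\in C_c^\infty$ equals $u_1$ on $[-1,1]^d$. The posterior is Gaussian, and the squared Cameron–Martin norm of $h$ under it is
$$\|h\|_{\mathcal H}^2+\sigma^{-2}\sum_ih(x_i)^2\le C .$$
By Cauchy–Schwarz, $\hat x$ is $L\varepsilon$-optimal for each of $f+h$ and $f-h$ with posterior probability $1-O(L^{-1/4})$. Some $f$ satisfying (P3) therefore has both properties.

Take a scale $s\in[\sqrt\varepsilon,2\sqrt\varepsilon]$. If $s\le r$, then
$$f(\hat x\pm se_1)+r^{\nu-1}s\le f(\hat x)+L\varepsilon .$$
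Adding these two inequalities and using (3) gives $2r^{\nu-1}s\le2L\varepsilon+L^3s^2$. If $s>r$, then $r^{\nu-1}\le r<s$. In both cases $r^{\nu-1}\lesssim\sqrt\varepsilon$, so $N\gtrsim\varepsilon^{-\nu/(\nu-1)}$. ∎

**Remark D.2 (Squared exponential kernel).** For this kernel and $\sigma>0$, both $N_1(\varepsilon)$ and $N_\infty(\varepsilon)$ equal $\varepsilon^{-1+o(1)}$.

Indeed, (P3) holds for every fixed $\nu$. The space $\mathcal H$ contains all polynomials multiplied by a fixed Gaussian, so it is dense in $C^1(\mathcal X)$. This gives $p_0>0$. It also gives $h_i\in\mathcal H$ such that $h_i-x_i$ is $1/2$-Lipschitz on $\mathcal X$.

For the upper bound, use $h_i$ in place of $x_i$ in Appendix C.3, evaluate $\Phi_i$ at $\pm4\eta$, and take $\nu$ arbitrarily large. For the lower bound, use $h=N^{-1/2}h_1$ in Appendix D.4. This gives $N^{-1/2}s\le2L\varepsilon+L^3s^2$, and hence $N\gtrsim\varepsilon^{-1}$.
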